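# Long memory in excitatory linear processes: a classification of the networks that allow it

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Hawkes processes with an exponential kernel and symmetric, non-negative, homogeneous interactions, in the limit of high dimension followed by the critical limit. Given only the graph of the interactions, we ask whether their strengths can be chosen so that a typical component has a finite but non-integrable autocorrelation. For graphs of bounded degree with an infinite ergodic local limit, and with every link kept active, we prove that this is possible if and only if the limit is transient and hyperfinite. It is then enough to weaken an arbitrarily small fraction of the links, and the autocorrelation can be made to exceed every inverse power of the lag along a sequence of lags. No bound on volume growth is needed, so the result covers every transient Cayley graph of an amenable group. On locally tree-like graphs, no symmetric, non-negative, homogeneous interaction gives long memory to a typical component, even if links may be deleted.

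## 1 Introduction

A linear model with many components can relax slowly even though each of its interactions is short-lived. Mastromatteo, Bacry and Muzy [1] exhibited this effect for autoregressive and Hawkes processes at the boundary of stability. They found non-integrable autocorrelations on lattices of dimension three and four, and for Gaussian random matrices, but not on lattices of higher dimension or on random regular graphs. The Gaussian ensemble has negative entries, which a Hawkes process cannot have. They therefore asked for a non-negative variant of the Erdős–Rényi ensemble with the same behavior, and suggested that some frustration might be unavoidable.

These examples raise a general question: *on which networks can purely excitatory, short-range interactions produce long memory?* Several lines of work bear on it.

- A single critical Hawkes process needs a long-tailed kernel to be stationary [2]. Recent work treats random fertilities [3] and critical processes in Euclidean space [4].
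- In econometrics, long memory has been derived from aggregation [5] and from networks designed to have a suitable dimension [6]. Here the network is given, and only the strengths can be chosen.
- For symmetric random matrices, the relaxation is read from the edge of the spectrum [1, 7]. For supercritical directed Erdős–Rényi graphs, that edge is now known exactly and lies strictly below the Perron eigenvalue [8].
- The closest work concerns random walks among bounded conductances on $\mathbb Z^d$. Berger, Biskup, Hoffman and Kozma [9] showed that, for $d\ge5$, independent conductances can slow the return probability to almost $t^{-2}$ and no further. Dependent conductances can bring it close to $t^{-1}$ along a subsequence.

We work in a setting in which two of the three issues studied in [1] are settled by construction.

**Stability.** The interaction matrix is stochastic, so its largest eigenvalue does not fluctuate.

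**Endogeneity.** The exogenous input vanishes at the critical point, in such a way that every mean intensity stays equal to one.

**Relaxation.** We study the autocorrelation of a uniformly chosen component. We make no claim about its average over components, which can be dominated by rare, nearly isolated nodes.

Theorem 1 answers the question for graphs of bounded degree with an infinite ergodic local limit, when all links remain active. The limit must be *transient*, and it must be *hyperfinite*, meaning that it splits into finite modules after a small fraction of its links is cut. Together, these conditions are also sufficient.

Necessity follows from a short argument based on known ideas. The main contribution is sufficiency, which to our knowledge was not known even for general amenable groups. The modules may be arbitrarily large for a given fraction of cut links, and neighboring modules may have very different sizes. Isolating a large module can then trap the small ones around it and make the correlations diverge. We prevent this with a sparse system of channels that carries the fluctuations away.

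Section 2 sets up the model and states the classification. Section 3 treats the non-hyperfinite case and Section 4 the hyperfinite one. Section 5 concludes, and the Appendices contain the technical proofs.

## 2 Linear systems on a network

### 2.1 Hawkes process

Consider counting processes $X_1,\dots,X_N$ on the vertices of a graph, with intensities
$$
\Lambda_i(t)=\mu+\bar\alpha\sum_j\alpha_{ij}\int_{-\infty}^{t}e^{-(t-s)}\,dX_j(s).
$$
We use the following versions of the hypotheses of [1].

- **(H1) Stability.** $0<\bar\alpha<1$.
- **(H2) Symmetry.** The matrix $\alpha$ is symmetric and non-negative, and its off-diagonal entries vanish outside the edges.
- **(H3) Homogeneity.** Each row of $\alpha$ sums to one, and $\mu=1-\bar\alpha$.

Let $\rho_i$ be the spectral measure of $\alpha$ at the vertex $i$. For $\tau>0$, the stationary autocovariance density is [1]
$$
c_{ii}(\tau)=\frac12\int\left(\frac1{1-\bar\alpha\lambda}-(1-\bar\alpha\lambda)\right)e^{-(1-\bar\alpha\lambda)\tau}\rho_i(d\lambda). \tag{1}
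$$

### 2.2 The limit of high dimension

We let $N\to\infty$ in the sense of local convergence around a uniformly chosen root $o$. The limit is a connected, locally finite, *unimodular* random network [10, 11]. This means that it obeys the mass transport principle
$$
\mathbb E\sum_xF(o,x)=\mathbb E\sum_xF(x,o)
$$
for every isomorphism-invariant $F\ge0$. Additional random structure is *invariant* if it is jointly unimodular with the graph $G$. The graph is *ergodic* if every event that does not depend on the root has probability zero or one.

The integrand in (1) is continuous, so (1) passes to the local limit. We then let $\bar\alpha\to1$. Put
$$
p_t=e^{-t(\mathbb I-\alpha)},\qquad g=\int_0^\infty p_t\,dt .
$$
If $g(o,o)=\infty$, the autocorrelation diverges at every lag. Otherwise the network is *transient*, and dominated convergence gives
$$
c(\tau)=\frac12\int_\tau^\infty p_t(o,o)\,dt+\frac12\frac{d}{d\tau}p_\tau(o,o),
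\qquad
1+2\int_0^\infty c(\tau)\,d\tau=\sum_xg(o,x)^2. \tag{2}
$$
We say that the process has **long memory** if $g(o,o)<\infty$ and $\sum_xg(o,x)^2=\infty$.

The graph is **hyperfinite** if, for every $\varepsilon>0$, it has an invariant partition into finite cells such that $o$ and all its neighbors share a cell with probability at least $1-\varepsilon$. See [11, 12] for equivalent definitions.

When the degrees are at most $\Delta$, any edge weights $w\in(0,1]$ define a matrix satisfying (H2)–(H3). One sets $\alpha_{xy}=w_{xy}/\Delta$ and puts the rest of each row on the diagonal. Attach independent uniform marks to the vertices, and call a structure a *factor* if it is a measurable, equivariant function of the marked graph.

### 2.3 The classification

**Theorem 1.** *Let $G$ be an infinite, ergodic, unimodular random graph with degrees at most $\Delta$. The following are equivalent.*

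*(a) The simple random walk on $G$ is transient, and $G$ is hyperfinite.*

*(b) Some invariant $\alpha$ that satisfies (H2)–(H3) and is positive on every edge has long memory almost surely.*

*(c) For every $\varepsilon>0$ there are factor weights $w\in(0,1]$, equal to $1$ on all edges at $o$ with probability at least $1-\varepsilon$, such that almost surely $c$ is finite and*
$$
\limsup_{\tau\to\infty}\tau^\gamma c(\tau)=\infty\qquad\text{for every }\gamma>0. \tag{3}
$$

A factor can be approximated by rules of finite range. The weights in (c) are therefore local limits of weights on any sequence of finite graphs with degrees at most $\Delta$ that converges to $G$.

In a transient network, the derivative in (2) is at most $g(o,o)\tau^{-2}$ in modulus, by the spectral theorem. Since $p_t(o,o)$ decreases, (3) is equivalent to
$$
\limsup_{t\to\infty}t^{1+\gamma}p_t(o,o)=\infty\qquad\text{for every }\gamma>0. \tag{4}
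$$
This forces $\sum_xg(o,x)^2=\int t\,p_t(o,o)\,dt=\infty$, so (c) implies (b).

### 2.4 Methodology

We use four standard facts.

- **(F1)** An infinite ergodic graph remains ergodic when independent marks are added. A maximal independent set in a locally finite, equivariantly defined conflict graph can be chosen as a factor [13].
- **(F2)** If $G$ is hyperfinite and has bounded degree, its partitions can be chosen as factors, with cells of bounded size [14; 15, §21.1].
- **(F3)** Weights $w$ are transient if and only if some unit flow $\vartheta$ from $o$ to infinity has $\sum_e\vartheta_e^2/w_e<\infty$. Transience is preserved when weights increase. It fails if $o$ lies in finite sets of arbitrarily small boundary weight [16, Ch. 2].
- **(F4)** Let $a$ be symmetric jump rates on a countable set $D$, with total rate at most one at each point. Suppose that $a(T,D\setminus T)\ge h|T|^{1-1/d}$ for all finite $T$ with $|T|\le|D|/2$, where $d>2$. Then the transition kernel satisfies $\big|q_t(x,y)-1/|D|\big|\le C(h,d)\,t^{-d/2}$, with $1/\infty=0$ [17, 18].

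Here $a(T,T')=\sum_{x\in T,\,y\in T'}a(x,y)$. The edge boundary of a set $U$ is denoted by $\partial U$.

## 3 The non-hyperfinite case

### 3.1 An obstruction to long memory

The next statement requires neither bounded degrees nor positive weights. The extraction of an expanding core follows [11, 19].

**Theorem 2.** *Let $(G,\alpha)$ be unimodular and satisfy (H2)–(H3). If long memory has positive probability, then, conditionally on it, the cluster of $o$ in $\{e:\alpha_e>0\}$ is hyperfinite.*

*Proof.* Fix $h>0$ and start with $W$ equal to the whole vertex set. In round $m$, remove a maximal disjoint family of sets $T\subset W$ of diameter at most $m$ with $\alpha(T,W\setminus T)<h|T|$. By local finiteness and maximality, the final set $W$ satisfies $\alpha(T,W\setminus T)\ge h|T|$ for all finite $T\subset W$. Cheeger's inequality gives
$$
\sum_{y\in W}u(y)^2\le 2h^{-2}\,\mathcal E(u),\qquad \mathcal E(u)=\sum_e\alpha_e(\nabla_eu)^2,\qquad u\in\ell^2 .
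$$
For any vertex $x$ and any $\eta>0$, let $v=(\eta+\mathbb I-\alpha)^{-1}\mathbf 1_x$ and $u=\min(v,1)$. Then $\mathcal E(u)\le\mathcal E(u,v)\le u(x)\le1$. Let $\eta\to0$ and apply mass transport to obtain
$$
\mathbb E\Big[\mathbf 1_{o\in W}\sum_x\min(g(o,x),1)^2\Big]\le2h^{-2}.
$$
Points of $W$ have infinite clusters. Almost surely on $\{o\in W\}$, the cluster is therefore transient and $\sum_xg(o,x)^2<\infty$.

Since $g(x,\cdot)\ge\alpha_{xy}\,g(y,\cdot)$, long memory is a property of the whole cluster. A cluster with long memory thus misses $W$, and the removed sets partition it. Charge each edge between two removed sets to one that was removed no later than the other. By mass transport, the expected weight of such edges at $o$ is at most $2h$. The smallest non-zero weight at $o$ is positive, so letting $h\to0$ proves the claim. ∎

Together with (F3), this shows that (b) implies (a).

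### 3.2 Tree-like and planar ensembles

**Corollary 3.** *Let $G$ be a unimodular tree of finite mean degree, or a unimodular planar graph of bounded degree. For every invariant $\alpha$ satisfying (H2)–(H3), long memory has probability zero.*

*Proof.* Otherwise Theorem 2 provides a transient hyperfinite cluster, with weights at most one. A hyperfinite tree has mean degree at most two. It therefore has at most two ends [11, Thm. 6.2] and is recurrent. A hyperfinite planar graph of bounded degree is a local limit of finite planar graphs, and is recurrent by [10]. ∎

This covers sparse Erdős–Rényi graphs, with or without a cap on the degrees, and random regular graphs. The weights may depend on the graph in any way.

Signs change the conclusion. On a random $d$-regular graph with $d\ge3$, independent entries $\pm1/(2\sqrt{d-1})$ give spectral radius $1+o(1)$ [20] and a square-root spectral edge. The autoregressive model then has $c(\tau)\asymp\tau^{-1/2}$. For symmetric homogeneous interactions on tree-like graphs, this confirms the role that [1] attributes to frustration in producing long memory.

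## 4 The hyperfinite case

We now assume (a) and prove (c). Everything constructed below is a factor. By (F1), an event that does not depend on the root holds almost surely as soon as it has positive probability.

### 4.1 A criterion for criticality

The following result, proved in Appendix A, removes the need to tune the weights by hand.

**Proposition 4.** *Let $w\in(0,1]$ and $f\in[1,\infty)$ be factors on the edges, with $\mathbb E\sum_{e\ni o}f_e<\infty$. Suppose that $w$ is transient and that $wf^{-k}$ is recurrent for some $k<\infty$. Then there is a transient factor $0<w^*\le w$ that satisfies (4) and equals $w$ wherever $f=1$.*

It remains to find such a pair with $w=f=1$ on most edges.

### 4.2 Case of polynomial bottlenecks

Set $b=10^{-6}$ and fix $h>0$. Start with $A_0$ equal to the whole vertex set. In round $m$, consider the non-empty sets $U$ of diameter at most $m$ that satisfy
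$$
|\partial U|\,|U|^b\le h\,|U\cap A_0|.
$$
Select a maximal family of them for which the sets $U\cap A_0$ are disjoint, and remove these sets from $A_0$.

Suppose that, for every $h>0$, this procedure eventually removes every vertex. Run it with $h=2^{-n}$ for each $n\ge n_0$, and put
$$
f_e=1+\sum_{U:\ e\in\partial U}|U|^b,
$$
where the sum covers the sets selected in all these runs. Charge each $U$ to the vertices that it removes. Mass transport gives $\mathbb E\sum_{e\ni o}(f_e-1)\le 2^{2-n_0}$.

In run $n$, the root lies in a selected set $U$. Its boundary weight under $f^{-1/b}$ is at most $|\partial U|/|U|\le2^{-n}$. Thus $f^{-1/b}$ is recurrent, and Proposition 4 with $w=1$ and large $n_0$ proves (c).

### 4.3 Case of high isoperimetric dimension

In the remaining case, some $h>0$ leaves a non-empty final set $A_0$. By maximality,
$$
h\,|U\cap A_0|\le|\partial U|\,|U|^b\qquad\text{for all finite }U. \tag{5}
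$$

#### 4.3.1 An auxiliary walk and its cells

In this subsection and in Appendices B and C, $p_s$ refers to the weights $w=1$. For a set $A$ and a constant $s_0\ge2$, define
$$
a(x,y)=\sum_{s\ge s_0\text{ dyadic}}s^{-25}p_s(x,y),\qquad x,y\in A .
$$
For $D\subset A$, the *$D$-walk* moves as follows. At rate $s^{-25}$, it tries a trajectory of duration $s$ of the walk on $G$, and accepts the trajectory if it ends in $D$. Its jump rates are $a$ restricted to $D$, and its accepted trajectories form a path in $G$.

Let $\sigma(z)$ be the point of $A$ nearest to $z$, with ties broken by the marks. Appendix B proves the following.

**Lemma 5.** *There are an infinite factor $A\subset A_0$ and constants $s_0,h_1,h_2>0$ such that $a(T,A\setminus T)\ge h_1|T|^{0.999}$ for all finite $T\subset A$. Moreover, for all $r,M,\varepsilon>0$, the set $A$ has a factor partition into cells of bounded size with two properties.*

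*(i) In every cell $D$, one has $a(T,D\setminus T)\ge h_2|T|^{0.998}$ whenever $T\subset D$ and $|T|\le|D|/2$.*

*(ii) With probability at least $1-\varepsilon$, the map $\sigma$ sends the ball $B(o,r)$ into a single cell, which has at least $M$ points.*

By (F4), whether $D$ is such a cell or $D=A$, the kernel of the $D$-walk satisfies
$$
\big|q^D_t(x,y)-1/|D|\big|\le Ct^{-250}. \tag{6}
$$

Take a large integer $t_1$ and set $t_{j+1}=t_j^2$. Constants $C$ do not depend on $t_1$ or on $j$. A cell is *large at level $j$* if it has at least $t_j^{120}$ points. It is *ripe at level $j$* if it is large at level $j$ but not at level $j+1$.

Starting from $j_1=1$, choose partitions $\Pi_n$ and levels $j_n$ in turn. Take $\Pi_n$ from Lemma 5 with
$$
r=t_{j_n}^3,\qquad M=t_{j_n}^{120},\qquad\varepsilon=t_{j_n}^{-20}.
$$
Call a vertex *$n$-interior* if the event in (ii) holds at that vertex. Then choose $j_{n+1}>j_n$ so that no cell of $\Pi_n$ is large at level $j_{n+1}$. The levels $j_n\le j<j_{n+1}$ form *stage $n$*, and at these levels "cell" means a cell of $\Pi_n$.

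#### 4.3.2 Relays and channels

A *route of level $j$* from $x\in A$ is a random path in $G$, defined as follows with $t=t_j$.

1. Run the $A$-walk until time $t$ or until it is in a cell that is large at level $j$, whichever comes first. This may happen at time zero.
2. If it has reached such a cell $D$, continue with the $D$-walk for time $t$. If $D$ is ripe, use instead the bridge of the $D$-walk to a uniform point of $D$.

Let $Q_j(x,\cdot)$ be the law of the endpoint. A route that starts in a large cell ends in that cell. In a ripe cell, $Q_j(x,\cdot)$ does not depend on $x$.

Let $R_j\subset A$ contain each point independently with probability $t_j^{-40}$. A pair $(x,j)$ with $x\in R_j$ is a *relay*. From each $x\in A$, sample $t_j^{90}$ routes of level $j$. All these choices are independent, given $G$, $A$ and the partitions.

A sampled route of level $j$ that starts at some $x\in R_j$ and ends at some $y\in R_{j+1}$ is a *channel*. Its lower relay is $(x,j)$ and its upper relay is $(y,j+1)$.

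#### 4.3.3 Labels and colors

We want to isolate about half of the system at each stage. A relay that depends substantially on one cell will be grouped with that cell. A relay whose dependence is spread over many cells can afford to lose half of them.

Fix a stage $n$. We define labels $\ell_j(x)\in\Pi_n\cup\{0\}$ for $x\in A$, by downward induction from $\ell_{j_{n+1}}\equiv0$. At level $j$, put
$$
m_x(\ell)=t_{j+1}^{40}\sum_{y\in R_{j+1}}Q_j(x,y)\,\mathbf 1\{\ell_{j+1}(y)=\ell\}.
$$

- If the cell of $x$ is large at level $j+1$, set $\ell_j(x)=\ell_{j+1}(x)$.
- Otherwise, if $m_x(D)\ge1/t_j$ for some cell $D$, let $\ell_j(x)$ be such a cell. Among these finitely many cells, choose the one containing the smallest mark.
- Otherwise call $(x,j)$ *free*. Let $\ell_j(x)$ be the cell of $x$ if that cell is ripe at level $j$, and $0$ if it is not.

On a ripe cell, $m_x$ does not depend on $x$. It follows by induction that
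$$
\ell_j\text{ is a non-zero constant on every cell that is large at level }j. \tag{7}
$$

Now toss an independent fair coin for each cell. The *color* $\chi_n(x,j)$ is $\ell_j(x)$ if this label is a cell whose coin shows heads, and $0$ otherwise. The labels do not depend on the coins.

A channel of stage $n$ is *acceptable* in two cases:

- its lower relay is not free, and its two relays have the same color;
- its lower relay is free, and its upper relay has color $0$.

An acceptable channel can thus change color in only one way. It starts in a cell $D$, at the level where $D$ is ripe, and passes from color $D$ to color $0$. We call such a channel an *exit* of $D$.

A relay $(x,j)$ is *faulty* if any of the following holds.

1. It does not have $t_j^8$ acceptable outgoing channels with distinct endpoints.
2. One of its outgoing channels has more than $t_j^3$ vertices, counted with repetition.
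3. One of its outgoing channels meets a channel of level at least $j$ with which it shares no relay.
4. The vertex $x$ is not $n$-interior for some $n$ with $j_n>j$.

We *keep* the acceptable channels whose lower relay is not faulty, and let $K$ be the set of their edges. By the third condition,
$$
\text{two kept channels that share a vertex share a relay.} \tag{8}
$$
Appendix C proves the following.

**Lemma 6.** *If $t_1$ is large, $K$ carries a unit flow of finite energy from some vertex to infinity. The probability that $o$ lies on a channel of level $j$ is at most $10\,t_j^{-28}$.*

#### 4.3.4 Criticality

Fix a stage $n$. Define the *ground color* of a vertex $z$ as $\chi_n(\sigma(z),j_n)$. Extend $\chi_n$ to all relays, using the ground color below level $j_n$ and the color $0$ above level $j_{n+1}$.

By (7) and the fourth fault condition, the ground color is constant along every kept channel of level below $j_n$. So the only kept channels whose two relays differ in $\chi_n$ are the exits of stage $n$.

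We now give each vertex $z$ a color $\kappa_n(z)$. If $z$ lies on a kept channel, take one of lowest level and use the color of its upper relay. Otherwise use the ground color. This is well defined: by (8), two kept channels of the same level through $z$ share their lower or their upper relay, and in both cases their upper colors agree.

By (8) again, every vertex of a kept channel has the color of one of the two relays of that channel. For $D\in\Pi_n$, put $U_D=\kappa_n^{-1}(D)$. We conclude that
$$
\text{every edge of }K\cap\partial U_D\text{ lies on a kept exit of }D. \tag{9}
$$
Each $U_D$ is finite, as one sees by transporting unit mass from each of its points uniformly to $D$.

The color $\kappa_n$ differs from the ground color only on channels of level at least $j_n$. By (7), Lemma 6 and the independence of the coins,
$$
\mathbb P\big(\kappa_n\text{ is not constant on }B(o,1)\big)\le Ct_{j_n}^{-20},
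\qquad
\mathbb P\big(\kappa_n(o)\ne0\big)\ge\tfrac12-Ct_{j_n}^{-20}. \tag{10}
$$

Set $w_e=1$ on $K$. For $e\notin K$, let $w_e$ be the minimum of $1$ and the numbers $2^{-n}/|\partial U_D|$, over all $n$ and $D\in\Pi_n$ with $e\in\partial U_D$. By (10) and the Borel–Cantelli lemma, this minimum has finitely many terms, so $w_e>0$. By Lemma 6, $w$ is transient. Put also
$$
f_e=1+\sum_jt_j\,\mathbf 1\{e\text{ lies on a channel of level }j\}.
$$
Lemma 6 shows that $\mathbb E\sum_{e\ni o}f_e<\infty$.

Suppose that $o\in U_D$ at stage $n$, and let $j\ge j_n$ be the level at which $D$ is ripe. Then $|D|<t_j^{240}$, so the kept exits of $D$ contain at most $t_j^{240+90+3}$ edges. Each of these has $f\ge t_j$. By (9),
$$
\sum_{e\in\partial U_D}w_ef_e^{-334}\le2^{-n}+t_{j_n}^{-1}.
$$
By (10), this happens for infinitely many $n$ with probability at least $1/2$. Hence $wf^{-334}$ is recurrent.

Finally, $w=f=1$ on all edges at $o$ with probability at least $1-Ct_1^{-20}$. Proposition 4 now gives (c), and the proof of Theorem 1 is complete. ∎

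### 4.4 An example: translationally invariant networks

A Cayley graph is hyperfinite exactly when its group is amenable [11]. For an infinite group, it is recurrent exactly when the group is virtually $\mathbb Z$ or $\mathbb Z^2$ [16, 17]. Theorem 1 therefore has the following consequence.

**Corollary 7.** *A Cayley graph of an infinite finitely generated group carries translation-invariant random weights in $(0,1]$ with long memory if and only if the group is amenable and not virtually $\mathbb Z$ or $\mathbb Z^2$. In that case the weights can be chosen to satisfy (3).*

This includes groups of exponential growth, such as lamplighter groups.

## 5 Conclusions

For symmetric, homogeneous, excitatory interactions that use every link of a bounded-degree network, the possibility of long memory is decided by two properties of the infinite ergodic limit graph.

| Network | Autocorrelation of a typical component at criticality |
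|---|---|
| Recurrent | Infinite for all weights |
| Not hyperfinite | Never finite and non-integrable |
| Transient and hyperfinite | Can be finite and satisfy (3), after weakening a small fraction of links |

The upper dimension four found in [1] is thus a feature of uniform weights. Once the weights may vary, neither dimension nor volume growth gives an upper limit. The obstruction is the absence of a modular decomposition, and on tree-like graphs it cannot be removed without losing transience.

Some questions remain open. Statement (3) holds along a sequence of lags and does not give a pure power law. Our sufficiency proof uses bounded degrees.We also do not treat directed interactions or unequal mean intensities.

## Appendix A. Proof of Proposition 4

**Choice of the weights.** Let $k_c\in[0,\infty)$ be the supremum of the exponents $k\ge0$ for which $wf^{-k}$ is transient. It is deterministic by ergodicity. Choose a non-decreasing sequence of transient exponents $k_m\to k_c$, and write
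$$
\|\vartheta\|_m^2=\sum_e\vartheta_e^2f_e^{k_m}/w_e .
$$

For each $m$, finitely supported divergence-free flows are dense among the divergence-free flows of finite norm. This property is equivalent to equality of the free and wired weighted spanning forests [16, Chs. 9–10], and we recall the standard argument for that equality.

By Wilson's algorithm, the wired forest has an invariant orientation with one edge leaving each vertex. Its mean degree is therefore two. For the free forest, take a partition from (F2). By Rayleigh monotonicity, an edge inside a cell is at most as likely to lie in the free forest as in the weighted spanning tree of its component in that cell. The free forest thus has mean degree at most $2+\Delta\varepsilon$ for every $\varepsilon$. Since it dominates the wired forest, the two coincide.

Suppose that $\vartheta_m$ is a unit flow from $o$ with $\|\vartheta_m\|_m<\infty$. Take a unit flow $\vartheta'$ from $o$ with $\|\vartheta'\|_{m+1}<\infty$, and approximate $\vartheta_m-\vartheta'$ by a finitely supported divergence-free flow. Adding this flow to $\vartheta'$ gives a unit flow $\vartheta_{m+1}$ with
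$$
\|\vartheta_{m+1}\|_{m+1}<\infty,\qquad\|\vartheta_{m+1}-\vartheta_m\|_m\le2^{-m}.
$$
Using current flows and orthogonal projections makes these choices measurable. The norms increase with $m$, so the flows converge to a unit flow $\vartheta$ for which every norm is finite.

Choose deterministic numbers $0=F_1<F_2<\cdots\to\infty$ such that, for $m\ge2$,
$$
\mathbb P\Big(\sum_{f_e>F_m}\vartheta_e^2f_e^{k_m}/w_e>2^{-m}\Big)\le2^{-m}.
$$
Put $w^*_e=w_ef_e^{-k_m}$ when $F_m<f_e\le F_{m+1}$. By Borel–Cantelli, $\vartheta$ has finite energy for $w^*$, so $w^*$ is transient. For each $\theta>0$ we also have $w^*f^{-\theta}\le C_\theta\,wf^{-k_c-\theta/2}$. Therefore
$$
w^*f^{-\theta}\text{ is recurrent for every }\theta>0. \tag{11}
$$

**Slow decay.** Let $p_t$ and $g$ now refer to $w^*$. Consider a realization on which $p_t(o,o)=O(t^{-1+{(-\gamma)}})$ for some $\gamma\in(0,1]$. Write $g(o,\cdot)=\sum_{m\ge0}u_m$, where
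$$
u_0=\int_0^1p_t(o,\cdot)\,dt,\qquad u_m=\int_{2^{m-1}}^{2^m}p_t(o,\cdot)\,dt\quad(m\ge1).
$$
With $T=2^{m-1}$, the spectral theorem gives
$$
\sum_ew^*_e(\nabla_eu_m)^2\le\Delta\,T\,p_T(o,o)=O(2^{-\gamma m}).
$$
On the other hand, $u_m$ has total mass at most $2^m$. By symmetry of $p_t$ and mass transport,
$$
\mathbb E\sum_ew^*_ef_e(\nabla_eu_m)^2\le2^m\,\mathbb E\sum_xu_m(x)\sum_{e\ni x}f_e\le4^m\,\mathbb E\sum_{e\ni o}f_e .
$$
Almost surely these sums are finite and $O(8^m)$. Hölder's inequality with $\theta=\gamma/5$ gives
$$
\sum_ew^*_ef_e^{\theta}(\nabla_eu_m)^2=O\big(2^{-\gamma(1-\theta)m+3\theta m}\big)=O\big(2^{-\gamma m/5}\big).
$$
By Minkowski's inequality, the unit flow $\Delta^{-1}w^*\nabla g(o,\cdot)$ has finite energy for the weights $w^*f^{-\theta}$. This contradicts (11), and (4) follows. ∎

## Appendix B. Proof of Lemma 5

### B.1 Escape from small sets

Let $T\subset A_0$ be finite, let $s\ge\max(1,|T|^{10b})$, and put $u=p_s\mathbf 1_T$. Then
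$$
0\le u\le1,\qquad\sum u=|T|,\qquad\sum_e(\nabla_eu)^2\le\Delta|T|/s .
$$
Set $\eta=s^{-1/10}$ and $U_r=\{u>r\}$, so that $|U_\eta|\le|T|/\eta$. The coarea formula and the Cauchy–Schwarz inequality give
$$
\int_\eta^{2\eta}|\partial U_r|\,dr\le\sum_{e\text{ touching }U_\eta}|\nabla_eu|\le\Delta|T|(\eta s)^{-1/2}.
$$
Hence some $r\in[\eta,2\eta]$ has $|\partial U_r|\le\Delta|T|s^{-0.35}$. Also $|U_r|^b\le s^{0.15}$. By (5), $|U_r\cap T|\le C|T|s^{-0.2}$, and so
$$
\langle\mathbf 1_T,p_s\mathbf 1_T\rangle\le2\eta|T|+|U_r\cap T|\le Cs^{-1/10}|T|. \tag{12}
$$

### B.2 The set $A$

Start from $A=A_0$. In each round, remove every $x\in A$ for which $p_s\mathbf 1_A(x)<s^{-1/20}$ at some dyadic $s\ge s_0$. Let $Y_s$ be the set of points whose removal is triggered by $s$.

A point of $Y_s$ sends $p_s$-mass less than $s^{-1/20}$ to the points removed in the same round or later. By mass transport, symmetry and Jensen's inequality,
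$$
\mathbb P(o\in Y_s)^2\le\mathbb E\big[(p_{s/2}\mathbf 1_{Y_s}(o))^2\big]=\mathbb E\big[\mathbf 1_{Y_s}(o)\,p_s\mathbf 1_{Y_s}(o)\big]\le2s^{-1/20}\,\mathbb P(o\in Y_s).
$$
Thus $\mathbb P(o\in Y_s)\le2s^{-1/20}$. This is summable over dyadic $s$, so the final set $A$ is non-empty when $s_0$ is large. By dominated convergence, $p_s\mathbf 1_A\ge s^{-1/20}$ on $A$ for all dyadic $s\ge s_0$.

Given a finite $T\subset A$, take the least dyadic $s\ge\max(s_0,|T|^{10b})$. For large $s_0$, (12) yields
$$
a(T,A\setminus T)\ge s^{-25}\big(s^{-1/20}-Cs^{-1/10}\big)|T|\ge s^{-26}|T|\ge h_1|T|^{0.999}.
$$
In particular, $A$ is infinite.

### B.3 The cells

We use the usual decomposition by repeated sparse cuts [21]. Take a partition from (F2) and intersect its cells with $A$. Whenever a cell $D$ has a subset $T$ that violates (i), split $D$ into $T$ and $D\setminus T$. The procedure terminates within each original cell, and (i) then holds.

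Let $\beta(x)$ be the total $a$-weight from $x$ to the outside of its final cell. Assume $h_2\le h_1/2$. At each split,
$$
\sum_{x\in T}\beta(x)\ge a(T,A\setminus D)\ge\tfrac12h_1|T|^{0.999},
$$
and hence
$$
a(T,D\setminus T)\le\frac{2h_2}{h_1}|T|^{-0.001}\sum_{x\in T}\beta(x).
$$
The successive small sides $T$ that contain a given point at least halve in size. The sum of their values $|T|^{-0.001}$ is therefore bounded by an absolute constant. For each original cell $D_0$, we obtain
$$
\sum_{x\in D_0}\beta(x)\le a(D_0,A\setminus D_0)+\frac{Ch_2}{h_1}\sum_{x\in D_0}\beta(x).
$$
Fix $h_2$ so that $Ch_2/h_1\le1/2$. Then $\mathbb E[\mathbf 1_{o\in A}\beta(o)]$ is at most twice its value for the original partition. By dominated convergence, it can be made arbitrarily small.

The rates $a$ are positive on all pairs of points of $A$, and the degrees of $G$ are bounded. Hence, for any fixed radius, all points of $A$ within that distance of $o$ share a final cell with probability as close to one as we wish. For a large radius, these points include $\sigma(B(o,r))$ and number at least $M$, again with probability close to one. This proves (ii). ∎

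## Appendix C. Proof of Lemma 6

Let $\mathcal G$ denote the graph, the set $A$, the partitions and the marks used to break ties. Write $t=t_j$.

### C.1 Estimates for routes

Conditionally on $\mathcal G$, routes of level $j$ satisfy
$$
Q_j(x,y)\le2t^{-120},\qquad
\sum_{x\in A}\mathbb P_x(z\in\text{route})\le10t^2,\qquad
\mathbb P_x(\text{more than }t^3\text{ vertices})\le Ct^{-24}. \tag{13}
$$

The first bound follows from (6). A ripe cell has fewer than $t^{240}$ points, so (6) also gives $q_t^D\ge1/(2|D|)$ there. The bridge to a uniform point thus has density at most two with respect to the $D$-walk.

For the second bound, note that all the walks involved preserve counting measure. Summed over starting points, the probability that a trajectory of duration $s$ in $G$ visits $z$ is at most $1+s$. For the path of the $A$-walk up to time $t$, the corresponding sum is at most
$$
1+t\sum_ss^{-25}(1+s)\le2t .
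$$
The same bound holds for the $D$-walks, summed over all cells and starting points. The total entrance mass at any point of a large cell is at most $2t$. The two parts of a route therefore contribute at most $2t+2t\cdot2\cdot2t\le10t^2$.

For the third bound, each part makes at most $2t$ trials, except with exponentially small probability. The probability that some trial has more than $t$ steps is at most
$$
Ct\sum_ss^{-25}\,\mathbb P(\mathrm{Poisson}(s)>t)\le Ct^{-24}.
$$
Outside these events, the route has at most $4t^2+1\le t^3$ vertices.

By (13), the conditional expected number of channels of level $j$ through any given vertex is at most
$$
t^{-40}\cdot t^{90}\cdot t^{-80}\cdot10t^2=10t^{-28}. \tag{14}
$$
This proves the second assertion of the lemma.

### C.2 Faults are rare

We claim that
$$
\mathbb P\big(o\in R_j\text{ and }(o,j)\text{ is faulty}\big)\le Ct^{-54}. \tag{15}
$$
For the first three faults, we condition on $\mathcal G$ and on $x\in R_j$. We use Chernoff's bound in the following form: a sum of independent variables in $[0,\delta]$ with mean $m$ falls below $m/2$ with probability at most $e^{-m/(8\delta)}$.

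*First fault.* The total mass $\sum_\ell m_x(\ell)$ has mean one and is a sum of independent terms, each at most $2t^{-40}$. It is therefore at least $1/2$, except with exponentially small probability. Assume that it is.

If $(x,j)$ is not free, the mass of the acceptable endpoints is at least $1/t$. This follows from (7) under the first labeling rule, and holds by definition under the second.

If $(x,j)$ is free, the acceptable mass is
$$
m_x(0)+\sum_Dm_x(D)\,\mathbf 1\{D\text{ shows tails}\},
$$
and every $m_x(D)$ is less than $1/t$. Either $m_x(0)\ge1/4$, or the sum has conditional mean at least $1/8$, because the coins are independent of the labels and relays. The acceptable mass is thus at least $1/16\ge1/t$, except with probability $e^{-t/64}$.

Given the relays, labels and coins, each of the $t^{90}$ routes from $x$ is then an acceptable channel independently with probability at least $t^{-81}$. At least $t^8$ of them are, except with exponentially small probability. The probability that two channels from $x$ have the same endpoint is at most $t^{180}\cdot t^{-80}\cdot2t^{-120}=2t^{-20}$.

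*Second fault.* The expected number of outgoing channels that are too long is at most $t^{90}\cdot t^{-80}\cdot Ct^{-24}=Ct^{-14}$.

*Third fault.* The relay has $t^{10}$ outgoing channels on average. Condition on one of them, with at most $t^3$ vertices. A channel that shares no relay with it involves a different sampled route and different membership variables, so the bound (14) still applies to such channels. The probability of a meeting is at most
$$
t^{10}\cdot t^3\sum_{i\ge j}10t_i^{-28}\le Ct^{-15}.
$$

*Fourth fault.* This event depends only on $\mathcal G$. At the root, its probability is at most $\sum_{j_n>j}t_{j_n}^{-20}\le Ct^{-20}$.

Since $\mathbb P(o\in R_j\mid\mathcal G)\le t^{-40}$, (15) follows.

### C.3 A relay with no fault above it

Let $Z_j(x)$ count the sequences of consecutive sampled routes of levels $1,\dots,j-1$ that end at $x$ and in which the route of level $i$ starts in $R_i$. Set $Z_1=1$. By (13), $\sum_xQ_i(x,y)\le10t_i^2$. Since $\prod_{i<j}t_i=t_j/t_1$,
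$$
\mathbb E[Z_j(x)\mid\mathcal G]\le\prod_{i<j}t_i^{-40}\cdot t_i^{90}\cdot10t_i^2\le(t_j/t_1)^{53}.
$$

Given $\mathcal G$, the variable $Z_j(x)$ depends only on relays and routes of levels below $j$. The event in (15) depends only on the coins and on levels at least $j$. The two are therefore conditionally independent. Mass transport gives
$$
\mathbb P\big(o\in R_1\text{ and some upward chain of channels from }(o,1)\text{ reaches a faulty relay}\big)
\le C\sum_j(t_j/t_1)^{53}\,t_j^{-54}\le Ct_1^{-54},
$$
where chains of length zero are included.

For large $t_1$, this is smaller than $\mathbb P(o\in R_1)=t_1^{-40}\,\mathbb P(o\in A)$. With positive probability, $(o,1)$ is therefore a relay from which no faulty relay can be reached.

### C.4 The flow

On this event, follow a random upward chain from $(o,1)$. At each relay of level $j$, choose uniformly among $t_j^8$ kept channels with distinct endpoints. For $j\ge2$, the chain visits any given relay of level $j$ with probability at most $t_{j-1}^{-8}=t_j^{-4}$.

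Let $\vartheta_j$ be the expected unit flow along the loop erasure of the channel used at level $j$. Then $\|\vartheta_j\|_1\le t_j^3$.

By (8), any two kept channels of level $j$ through a given edge share a relay. These channels are edges of a bipartite multigraph on the relays of levels $j$ and $j+1$. As this multigraph has no triangles, they all share one relay. Hence $\|\vartheta_j\|_\infty\le t_j^{-4}$, and
$$
\|\vartheta_j\|_2^2\le t_j^{-1}\qquad(j\ge2).
$$

The series $\sum_j\vartheta_j$ therefore converges in $\ell^2$. The divergence of its first $j-1$ terms is $\mathbf 1_o$ minus the law of the position of the relay at level $j$, and this law tends to zero uniformly. The sum is thus a unit flow from $o$ to infinity, of finite energy and supported on $K$. By ergodicity, such a flow exists from some vertex almost surely. ∎
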